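\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\lcm}{lcm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rmE}{\mathrm{E}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{Minimal Covering Models for Self-Attention Equivariant to\\ Discrete Subgroups of $\mathrm{O}(2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivariant vision transformers constrain self-attention so that it respects a finite group $G$. \^Ong and B\"okman proved that, with one head, a single constrained layer realizes all the equivariant maps available to an unconstrained one. For $h$ heads they later showed that a larger layer is needed in general, observed that $|G|h$ heads suffice, and asked for minimal such \emph{covering models}. We determine the minimal number of heads for every finite group, provided the token features contain the regular representation. It equals $\sum_{j=1}^h\gcd(j,n)$ for $C_n$ and $\sum_{j=1}^h\gcd(j,2)\gcd(j,n)$ for $D_n$, so the overhead for planar groups falls from $|G|$ to $|G|^{o(1)}$. Linear weight sharing attains the minimum. The lower bound applies to every real-analytic parameterization, even if only approximation is required. For sufficiently rich token features and even head dimension, we also find the minimal total width for all cyclic groups and for a family of dihedral groups that includes $D_4$ and $D_6$. Finally, we show that no head can be saved for such features unless some head is widened by about a quarter. In the $D_4$ example with eight heads of dimension $96$ singled out by \^Ong and B\"okman, the optimum is $28$ heads of total width $52\cdot96$, against $64$ heads of total width $64\cdot96$ for group averaging.
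\end{abstract}

\section{Introduction}

A \textit{group-equivariant} neural network builds a known symmetry of the data into its weights. For images the symmetry is usually a finite group of rotations and reflections, and vision transformers (ViTs) have been made equivariant to every such group \cite{unified}. Constraining the weights is meant to discard the functions that violate the symmetry. One would like to know that it discards nothing else.

For self-attention with one head, this is Theorem~1 of \^Ong and B\"okman \cite{unified}: any equivariant map computed by an ordinary layer is also computed by a layer with equivariant query, key and value maps. With $h$ heads the situation changes, because the group may permute the heads and may act within each head in many inequivalent ways. The same authors showed in Ref.~\cite{tradeoffs} that an equivariant architecture of the original size must commit to one of these possibilities. They call a larger equivariant architecture that contains all of them a \textit{covering model}. Averaging over the group gives a covering model with $|G|h$ heads, and they pose the problem of finding minimal ones.

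We solve this problem for the number of heads, and thereby obtain the optimal multi-head form of the single-head theorem. For a general finite group the minimum is the value of an explicit integer program over its subgroups. For the discrete subgroups of $\mathrm{O}(2)$ it is a sum of greatest common divisors, attained by a layer with exactly $h$ orbits of heads. We then turn to the total width, meaning the sum of the head dimensions. For $C_n$ and $D_4$ the same layer minimizes it too. The saving in heads requires some heads to be wider, since group averaging is exactly optimal if the head dimension may grow only slightly.

The lower bounds do not presuppose weight sharing. They hold for all architectures whose weights depend analytically on the parameters, and they remain true if the target maps need only be approximated, with weights that may diverge.

\section{Related Works}

The closest work is Ref.~\cite{tradeoffs}. It characterizes equivariant bias-free multi-head attention by an action of $G$ on clusters of heads, and bounds from below the number of polynomially parameterized models \textit{of the original size} needed to cover all equivariant maps. The orbit models of Section~\ref{sec:orbit} implement the structures described there. Their two extreme cases are the layers of Ref.~\cite{unified}, where $G$ fixes each head, and of Ref.~\cite{platonic}, where it permutes the heads freely. What we add is the choice of orbits and the proof that no other architecture does better.

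Chen and Wang \cite{looped} extend the characterization to biases and looped layers, and the counting bound to real-analytic families. They also compute minimum head counts for one given function or one given orbit of scores. Our minimum is of a different kind, since one architecture has to contain all equivariant functions. Three devices that we use appear in their paper: multiples of projections as test scores, analytic continuation of the action on the heads, and the rank bound on the size of a cluster.

Identifiability of one attention layer is studied in Refs.~\cite{tran,kim,tradeoffs}, and its link to equivariance in Ref.~\cite{layerwise}. Our Lemma~\ref{lem:limit} is a version for limits of layers. Its proof borrows the use of complex poles from Fefferman \cite{fefferman}, and the use of divided differences from the theory of exponential sums \cite{braess}. The need to choose among many equivariant architectures was observed earlier for shallow networks \cite{agrawal} and for linear networks of bounded rank \cite{linear}.

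\section{Group theory and attention preliminaries}

Throughout, $G$ is a finite group, $V$ is an orthogonal $G$-representation, and the number of tokens $L\ge3$ is fixed. Representations are real and finite-dimensional. We use Maschke's theorem and Frobenius reciprocity freely \cite{serre}. A subgroup $S$ is \textit{subconjugate} to $K$ if $S\le gKg^{-1}$ for some $g\in G$.

The discrete subgroups of $\mathrm{O}(2)$ are $C_n=\langle r\rangle$ and $D_n=\langle r,t\rangle$, where $r^n=t^2=e$ and $tr=r^{-1}t$. For $k\in\mathbb{Z}/n\mathbb{Z}$, let $\rmE_k$ be the plane on which $r$ rotates by $2\pi k/n$ and $t$ acts by $\mathrm{diag}(1,-1)$. It is irreducible unless $2k=0$. All irreps of these groups have dimension at most two. The two-dimensional ones are the $\rmE_k\cong\rmE_{-k}$ with $2k\ne0$, and all irreps of $D_n$ are of real type. The numbers of irreps are
\begin{equation}\label{eq:irreps}
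|\widehat{C_n}|=\tfrac12\bigl(n+\gcd(2,n)\bigr),\qquad
|\widehat{D_n}|=\tfrac12\bigl(n+3\gcd(2,n)\bigr).
\end{equation}

For an affine map $A\in\Aff(V,V)$ and a linear map $R\in\End(V)$, define $\Phi(A,R):V^L\to V^L$ by
\[
\Phi(A,R)(x)_a=\frac{\sum_{b=1}^L \exp\langle Ax_a,x_b\rangle\,Rx_b}{\sum_{b=1}^L \exp\langle Ax_a,x_b\rangle}.
\]
We call $A$ the \textit{score map}. We write $\im A$ for the linear span of $A(V)$ and $\rank A$ for its dimension. Equivalently, we regard $A$ as a linear map $V\oplus\R\to V$.

An ordinary head of dimension $d$ has affine maps $\phi_q,\phi_k,\phi_v:V\to\R^d$, with linear parts $w_q,w_k,w_v$, and an output map $w_o:\R^d\to V$. The key bias cancels in the softmax, and the value bias only adds a constant. A multi-head layer with arbitrary biases therefore has the form
\begin{equation}\label{eq:layer}
F=c+\sum_{y}\Phi(A_y,R_y),\qquad c\in V,
\end{equation}
where head $y$ contributes $A_y=w_k^\top\phi_q$ and $R_y=w_ow_v$. Both have rank at most the dimension of the head. The \textit{width} of a layer is the sum of its head dimensions, which need not be equal.

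The group acts on maps by $g\cdot F=gFg^{-1}$, with $g$ applied to every token, and $g\cdot\Phi(A,R)=\Phi(g\cdot A,g\cdot R)$. The map $F$ is $G$-equivariant if it is fixed by this action. In a ViT the group also permutes the tokens. This has no effect on the condition, because $F$ commutes with all token permutations.

\begin{definition}
Let $\cE(h,d)$ be the set of $G$-equivariant maps $V^L\to V^L$ representable by an ordinary layer with $h$ heads of dimension $d$. An \textbf{equivariant architecture} is a family $(F_\theta)_{\theta\in\Theta}$ of $G$-equivariant layers, with fixed number and dimensions of heads, whose weights are real-analytic functions on a connected open set $\Theta\subset\R^p$.
\begin{enumerate}
\item[(i)] It \textbf{covers} $\cE(h,d)$ if every element of $\cE(h,d)$ equals some $F_\theta$.
\item[(ii)] It \textbf{approximately covers} $\cE(h,d)$ if every element of $\cE(h,d)$ is a uniform limit of maps $F_\theta$ on $B:=\{x\in V^L:\|x_a\|\le1\text{ for all }a\}$.
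\end{enumerate}
\end{definition}

This includes the polynomial parameterizations of Ref.~\cite{tradeoffs}.

\section{Method}

We first describe a family of architectures and a condition under which they cover $\cE(h,d)$. We then show that every covering architecture has to satisfy a matching condition, and optimize. All proofs are in the appendices.

\subsection{Orbit Models}\label{sec:orbit}

By a \textit{pair} $(S,Q)$ we mean a subgroup $S\le G$ with an orthogonal $S$-representation $Q$. The \textit{orbit model} of a finite list of pairs $(S_i,Q_i)$ is the family
\begin{equation}\label{eq:orbit}
c+\sum_i\sum_{g\in G/S_i}g\cdot\Phi\bigl(w_{k,i}^\top\phi_{q,i},\;w_{o,i}w_{v,i}\bigr).
\end{equation}
Its parameters are a $G$-invariant vector $c$ and $S_i$-equivariant maps $\phi_{q,i},w_{k,i},w_{v,i}:V\to Q_i$ and $w_{o,i}:Q_i\to V$, of which $\phi_{q,i}$ is affine and the others are linear. This is an equivariant architecture whose weights are linear in the parameters. It has $\sum_i[G:S_i]$ heads and width $\sum_i[G:S_i]\dim Q_i$. Group averaging is the case of $h$ copies of $(\{e\},\R^d)$. It covers $\cE(h,d)$ because $F=|G|^{-1}\sum_g g\cdot F$ for equivariant $F$.

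An orbit of heads $G/S$ can imitate a smaller orbit $G/K$ when $S$ is subconjugate to $K$. An $h$-head layer has room for $\fl{h/[G:K]}$ orbits of the latter kind, which suggests the following notion.

\begin{definition}
A list of subgroups $(S_i)$, with repetitions allowed, is \textbf{$h$-admissible} if, for every $K\le G$, at least $\fl{h/[G:K]}$ of its members are subconjugate to $K$. We put
\[
N_G(h):=\min\Bigl\{\sum_i[G:S_i]\;:\;(S_i)\text{ is $h$-admissible}\Bigr\}.
\]
\end{definition}

\begin{proposition}\label{prop:suff}
Let $(S_i)$ be $h$-admissible. The orbit model with $Q_i=V$ covers $\cE(h,d)$ for every $d$. If $G$ is $C_n$ or $D_n$ and $d$ is even, one may instead take
\begin{equation}\label{eq:Q}
Q_i=\bigoplus_{\sigma\in\widehat{S_i}}\sigma^{\oplus d/\dim\sigma},\qquad \dim Q_i=d\,|\widehat{S_i}|.
\end{equation}
\end{proposition}

\subsection{What must a covering model contain?}

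Along a convergent sequence of layers, score maps may collide or diverge while the value maps blow up. The next lemma says that this cannot produce a new nonzero score map. For a layer as in Eq.~\eqref{eq:layer}, let $R_F(A):=\sum_{y:A_y=A}R_y$.

\begin{lemma}\label{lem:limit}
Let $Y$ be a finite set, and suppose that $F_k=c_k+\sum_{y\in Y}\Phi(A_{y,k},R_{y,k})$ converges uniformly on $B$ to a layer $F$. Then, along a subsequence, each $A_{y,k}$ converges or tends to infinity in norm, and
\[
\sum_{y:\,A_{y,k}\to A}R_{y,k}\longrightarrow R_F(A)\qquad\text{for every }A\ne0.
\]
\end{lemma}

Applied to a sequence that does not depend on $k$, the lemma shows that the function $F$ determines $R_F(A)$ for $A\neq0$. Since $F(z,\dots,z)_a=c+\sum_AR_F(A)z$, it determines $c$ and $R_F(0)$ as well. We recover the criterion of Refs.~\cite{tradeoffs,looped}: $F$ is equivariant if and only if $c$ is invariant and
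\begin{equation}\label{eq:table}
R_F(g\cdot A)=g\cdot R_F(A)\qquad\text{for all $g$ and $A$}.
\end{equation}

\begin{definition}
A \textbf{test} is a pair $(K,U)$ such that $1\le\dim U\le d$ and $V$ contains $\dim U$ copies of the regular representation of $G$. A pair $(S,Q)$ \textbf{serves} this test if, for some $g\in G$, we have $S\le gKg^{-1}$ and the conjugate representation $gU$, restricted to $S$, embeds in $Q$.
\end{definition}

\begin{proposition}\label{prop:nec}
Suppose that an equivariant architecture with $N$ heads, width $W$ and largest head dimension $d'$ approximately covers $\cE(h,d)$. Then there is a list of pairs $(S_i,Q_i)$ with
\begin{equation}\label{eq:budget}
\sum_i[G:S_i]\le N,\qquad \sum_i[G:S_i]\dim Q_i\le W,\qquad \dim Q_i\le d',
\end{equation}
in which every test $(K,U)$ is served by at least $\fl{h/[G:K]}$ members.
\end{proposition}

\subsection{The Covering Theorem}

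\begin{theorem}\label{thm:heads}
Let $G$ be a finite group and $h,d\ge1$. Some orbit model with $N_G(h)$ heads covers $\cE(h,d)$. If $V$ contains the regular representation, then no equivariant architecture with fewer heads covers $\cE(h,d)$, even approximately and whatever its head dimensions. For the discrete subgroups of $\mathrm{O}(2)$,
\[
N_{C_n}(h)=\sum_{j=1}^h\gcd(j,n),\qquad
N_{D_n}(h)=\sum_{j=1}^h\gcd(j,2)\gcd(j,n),
\]
and an optimal list is given, for $j=1,\dots,h$, by
\begin{equation}\label{eq:list}
S_j=\begin{cases}\langle r^j,t\rangle&\text{if $G=D_n$ and $j$ is odd},\\ \langle r^j\rangle&\text{otherwise}.\end{cases}
\end{equation}
For any finite abelian group, $N_G(h)=\sum_{j=1}^h[G:G^j]$, where $G^j=\{g^j:g\in G\}$.
\end{theorem}

Since $N_G(1)=1$, the case $h=1$ is Theorem~1 of Ref.~\cite{unified} for $L\ge3$. More generally, the definition shows that $N_G(h)=h$ precisely when $G$ has no proper subgroup of index at most $h$.

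Let $\varphi$ be Euler's totient and $\tau(n)$ the number of divisors of $n$. Then
\begin{equation}\label{eq:totient}
\sum_{j=1}^h\gcd(j,n)=\sum_{m\mid n}\varphi(m)\fl{h/m}\le\tau(n)h.
\end{equation}
Thus a planar group never needs more than $2\tau(n)h=|G|^{o(1)}h$ heads. For a cyclic group of prime order, fewer than $2h$ heads suffice, however large the group is.

\subsection{How wide must the heads be?}

The cost of evaluating a layer depends on its width as well as on its number of heads. Write $\gamma_j:=\gcd(2j,n)$.

\begin{theorem}\label{thm:width}
Let $G$ be $C_n$ or $D_n$, let $d$ be even, and let $V$ contain $d$ copies of the regular representation. Let $W$ be the least width of an equivariant architecture that covers $\cE(h,d)$.
\begin{enumerate}
\item[(i)] If $G=C_n$, then $W=\frac d2\sum_{j=1}^h(n+\gamma_j)$.
\item[(ii)] If $G=D_n$, then
\[
W_0\le W\le W_0+\frac d2\sum_{\substack{j\le h\\ j\text{ odd}}}(\gamma_j-\gamma_1),
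\qquad
W_0:=d\sum_{j=1}^h\Bigl(\gamma_1+\gamma_j+\gcd(j,2)\frac{n-\gamma_1}{2}\Bigr).
\]
Moreover, $W=W_0$ if $n/\gamma_1$ is $1$ or a prime power, and in particular for all $n\le11$.
\end{enumerate}
The same statements hold for approximate covering. For $C_n$, and for $D_n$ with $n$ a power of two, the orbit model given by Eqs.~\eqref{eq:Q} and \eqref{eq:list} minimizes the number of heads and the width simultaneously.
\end{theorem}

By Eq.~\eqref{eq:totient}, the two bounds in (ii) differ by a factor $1+O(\tau(n)/n)$. As $n\to\infty$, the ratio of $W$ to the width $|G|hd$ of group averaging tends to $1/2$ for $C_n$, and to $3/8$ for $D_n$ with $h$ even. So the overhead in width stays proportional to $|G|$, although the overhead in heads does not.

These optimal models contain heads of dimension larger than $d$. This cannot be avoided.

\begin{theorem}\label{thm:narrow}
Let $G$ be $C_n$ or $D_n$, let $d\ge8$, and let $V$ contain $d$ copies of the regular representation. If an equivariant architecture approximately covers $\cE(h,d)$ and all its heads have dimension less than $d+2\fl{d/8}$, then it has at least $|G|h$ heads. Group averaging attains this bound.
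\end{theorem}

The targets used in the lower bounds have no biases, and the constructions introduce none when the target has none. All three theorems therefore also hold in the bias-free setting of Ref.~\cite{tradeoffs}.

\section{Examples}

\subsection{Eight heads for $D_4$}

Ref.~\cite{tradeoffs} asks in particular about $D_4$ acting on $C$ copies of the regular representation, with $h=8$ and $d=C$. For even $C$, Eqs.~\eqref{eq:Q} and \eqref{eq:list} give a layer with
\begin{itemize}
\item four fixed heads of dimension $5C$ (from $j=1,3,5,7$),
\item two orbits $D_4/\langle r^2\rangle$ of four heads of dimension $2C$ (from $j=2,6$),
\item two free orbits of eight heads of dimension $C$ (from $j=4,8$).
\end{itemize}
It has $28$ heads and width $52C$, and neither number can be lowered. If heads of equal dimension are required, padding with zeros shows that $28$ is still the minimal head count. For $C=96$, Theorem~\ref{thm:narrow} says that $64$ heads are necessary when the head dimension is at most $119$.

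\subsection{Twelve heads of dimension $64$}

Let $V$ be a multiple of the regular representation with $\dim V=768$, and let $h=12$ and $d=64$. Our hypotheses then hold for all subgroups of $D_4$ and $D_6$. Table~\ref{tab:values} gives the minima for several of them.

\begin{table}[h]
\centering
\begin{tabular}{lccccccc}
\toprule
$G$ & $D_1$ & $C_4$ & $D_2$ & $D_4$ & $C_6$ & $D_3$ & $D_6$\\
\midrule
group averaging (heads, and width$/d$) & 24 & 48 & 48 & 96 & 72 & 72 & 144\\
minimal number of heads & 18 & 24 & 30 & 42 & 30 & 30 & 50\\
minimal width$/d$ & 24 & 42 & 48 & 78 & 56 & 50 & 100\\
\bottomrule
\end{tabular}
\caption{Covering models for $h=12$. For $D_3$ and $D_6$ we attain the two minima with different models.}
\label{tab:values}
\end{table}

\section{Limitations and Future Work}

The minimal width is determined only for even $d$. For dihedral groups outside the family in Theorem~\ref{thm:width}(ii), starting with $D_{12}$, we know it only up to the stated gap. We have also found only the two ends of the trade-off between head count and head dimension, and the curve between them remains open.

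The constructions work for every $V$, but the lower bounds need copies of the regular representation. They also need analyticity. With merely smooth weights, one additional parameter could switch between the finitely many orbit models with $Q_i=V$ and at most $h$ heads, passing through the zero layer each time.

Finally, our results concern the expressivity of one layer. We have not studied whether minimal covering models train well, or whether depth can replace some of the additional heads.

\appendix

\section{Proof of Lemma~\ref{lem:limit}}

Put $\lambda=L-1\ge2$, $\psi(s)=e^s/(\lambda+e^s)$, $I=[\frac13,1]$ and $J=[\frac23,1]$. We write $\|\cdot\|_I$ and $\|\cdot\|_J$ for supremum norms. Steps 1--4 prove the following scalar statement.

\medskip\noindent
\textbf{Claim.} \textit{Let $m_{y,k}\to m_y\in[-\infty,\infty]$ for each $y$ in a finite set, and suppose that $f_k(\xi)=\sum_yc_{y,k}\psi(m_{y,k}\xi)$ satisfies $\|f_k\|_I\to0$. Then $\sum_{y:m_y=m}c_{y,k}\to0$ for every real $m\ne0$.}
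\medskip

Write $f_k=g_k+u_k$, where
\[
u_k(\xi)=\sum_{m_y=-\infty}c_{y,k}\psi(m_{y,k}\xi)+\sum_{m_y=+\infty}c_{y,k}\bigl(\psi(m_{y,k}\xi)-1\bigr).
\]
The function $g_k$ consists of the terms with finite $m_y$ and a constant. As $\psi(0)\neq0$, we can treat this constant as one more term with $m_{y,k}=0$.

\textit{Step 1: linear independence.}
We show that the functions $\xi^p\psi^{(p)}(m\xi)$, for $m\in\R$ and $p\ge0$, are linearly independent on $J$. They are meromorphic, so a relation on $J$ holds on $\mathbb{C}$. For $m\ne0$, the poles of such a function lie on the line $\operatorname{Re}\xi=(\log\lambda)/m$, and the pole at $(\log\lambda+\mathrm{i}\pi)/m$ has order exactly $p+1$. These lines are distinct because $\log\lambda\ne0$. Hence a relation involves no term with $m\neq0$.

For $m=0$ it suffices to check that $\psi^{(p)}(0)\ne0$ for $p\ge1$. With $\zeta=e^s/\lambda$, differentiation gives
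\[
\psi^{(p)}(s)=\frac{\zeta\,q_p(\zeta)}{(1+\zeta)^{p+1}},\qquad q_1=1,\qquad q_{p+1}=(1-p\zeta)q_p+\zeta(1+\zeta)q_p'.
\]
By induction, $q_p$ is an integer polynomial of degree $p-1$ with leading coefficient $(-1)^{p-1}$. Its rational roots are integers, so $q_p(1/\lambda)\ne0$.

\textit{Step 2: colliding terms.}
Fix a finite limit $m$, and let $\mu_0,\dots,\mu_s$ list the numbers $m_{y,k}$ with $m_y=m$. Let $\Delta_{m,p,k}(\xi)$ be the divided difference of $\mu\mapsto\psi(\mu\xi)$ at $\mu_0,\dots,\mu_p$, where nodes may repeat. Newton's interpolation formula gives
\[
\psi(\mu_l\xi)=\sum_{p=0}^s\Delta_{m,p,k}(\xi)\prod_{i<p}(\mu_l-\mu_i).
\]
Thus $g_k=\sum_{m,p}b_{m,p,k}\Delta_{m,p,k}$ for a coefficient vector $b_k$ with $b_{m,0,k}=\sum_{y:m_y=m}c_{y,k}$. By the mean value theorem for divided differences, $\Delta_{m,p,k}\to\xi^p\psi^{(p)}(m\xi)/p!$ uniformly on $I$. The limits are independent on $J$ by Step~1. So there is $\kappa>0$ such that, for large $k$,
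\begin{equation}\label{eq:norms}
\kappa^{-1}\|b_k\|\le\|g_k\|_J\le\|g_k\|_I\le\kappa\|b_k\|.
\end{equation}

\textit{Step 3: diverging terms.}
We show that
\begin{equation}\label{eq:decay}
\|u_k\|_J\le\varepsilon_k\|u_k\|_I\qquad\text{with }\varepsilon_k\to0.
\end{equation}
We may assume that $u_k$ has $s\ge1$ terms. For large $k$, each is a multiple of $e^{-|m_{y,k}|\xi}/(1+\lambda^{\pm1}e^{-|m_{y,k}|\xi})$. The product $D_k$ of these denominators tends to $1$ uniformly on $I$. The function $P_k=D_ku_k$ is a linear combination of $M=2^s-1$ exponentials $e^{-\omega_l\xi}$. Their rates $\omega_l$ are the nonempty subset sums of the $s$ numbers $|m_{y,k}|$, and so tend to infinity.

Put $\eta=1/(3M)$ and expand $\prod_{l=1}^M(1-e^{-\omega_l\eta}Z)=1+\sum_{l=1}^Ma_{l,k}Z^l$. Then $a_{l,k}\to0$. If $Z$ is the shift $P(\xi)\mapsto P(\xi-\eta)$, the product annihilates each of the exponentials. Therefore
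\[
P_k(\xi)=-\sum_{l=1}^Ma_{l,k}P_k(\xi-l\eta).
\]
For $\xi\in J$, all arguments on the right lie in $I$. This proves Eq.~\eqref{eq:decay} for $P_k$, and hence for $u_k$.

\textit{Step 4: proof of the claim.}
By Eqs.~\eqref{eq:norms} and \eqref{eq:decay},
\[
\kappa^{-1}\|b_k\|\le\|f_k\|_I+\varepsilon_k\|u_k\|_I\le(1+\varepsilon_k)\|f_k\|_I+\varepsilon_k\kappa\|b_k\|.
\]
So $b_k\to0$, and the claim is the statement $b_{m,0,k}\to0$ for $m\neq0$.

\textit{Step 5: reduction to the claim.}
Subtracting $F$ appends finitely many heads that do not depend on $k$. We may therefore assume that $F$ is the zero layer with no heads. Pass to a subsequence along which each $A_{y,k}$ either converges, or tends to infinity with $A_{y,k}/\|A_{y,k}\|\to A_y^\infty\ne0$.

Fix $A\ne0$. Choose $z,v\in V$ of norm less than $\frac12$ such that $\langle A'z,v\rangle\ne0$ whenever $A'$ is $A$, one of the $A_y^\infty$, or the difference between $A$ and a finite limit other than $A$. These conditions exclude the zeros of finitely many nonzero polynomials, so they define a nonempty open set of pairs $(z,v)$. The numbers $m_{y,k}=\langle A_{y,k}z,v\rangle$ converge in $[-\infty,\infty]$, and their limit is $\langle Az,v\rangle\neq0$ exactly when $A_{y,k}\to A$.

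For $\xi\in[0,1]$, the sequence $x(\xi)=(z,z+\xi v,z,\dots,z)$ lies in $B$, and
\[
F_k(x(\xi))_1-F_k(x(0))_1=\xi\sum_y\psi(m_{y,k}\xi)\,R_{y,k}v.
\]
Divide by $\xi\in I$ and apply the claim to each coordinate. This gives $\sum_{y:A_{y,k}\to A}R_{y,k}v\to0$. The permitted vectors $v$ form a nonempty open set, which contains a basis of $V$. \qed

\section{Proof of Proposition~\ref{prop:suff}}

\textit{Step 1: a normal form.}
Let $F\in\cE(h,d)$. By Eq.~\eqref{eq:table}, the support of $R_F$ is $G$-stable. It has at most $h$ elements, each of rank at most $d$. Choose orbit representatives $A_l$ with stabilizers $K_l$, and put $R_l=R_F(A_l)$. Then $A_l$ and $R_l$ are $K_l$-equivariant, $c$ is invariant, and
\begin{equation}\label{eq:normal}
F=c+\sum_l\sum_{g\in G/K_l}g\cdot\Phi(A_l,R_l),\qquad\sum_l[G:K_l]\le h.
\end{equation}

If $G$ is $C_n$ or $D_n$ and $d$ is even, we can also arrange $\rank R_l\le d$. Let $p_l=\lceil\rank R_l/d\rceil$. Each point in the orbit of $A_l$ is the score map of at least $p_l$ of the original heads, so $\sum_lp_l[G:K_l]\le h$. Decompose $\im R_l$ orthogonally into $K_l$-irreps, listing the two-dimensional ones first. Because $d$ is even, this list can be cut into $p_l$ blocks of dimension at most $d$. Composing $R_l$ with the projections onto the blocks splits it into $p_l$ equivariant maps of rank at most $d$. We replace the $l$-th term of Eq.~\eqref{eq:normal} by the resulting $p_l$ terms.

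\textit{Step 2: assigning orbits.}
Order the terms so that $[G:K_1]\ge[G:K_2]\ge\cdots$. Then $l\,[G:K_l]\le h$, so at least $l$ of the $S_i$ are subconjugate to $K_l$. Proceeding in order, we can choose distinct indices $i(l)$ with $S_{i(l)}$ subconjugate to $K_l$. Conjugating $(K_l,A_l,R_l)$ does not change its term in Eq.~\eqref{eq:normal}, so we may assume $S:=S_{i(l)}\le K_l$. That term then equals
\[
\sum_{g\in G/S}g\cdot\Phi\bigl(A_l,\;R_l/[K_l:S]\bigr).
\]

\textit{Step 3: factoring through the head space.}
The $S$-representations $\im A_l$ and $\im R_l$ embed in $Q_{i(l)}$. This is clear if $Q_{i(l)}=V$, and the representation in Eq.~\eqref{eq:Q} contains every $S$-representation of dimension at most $d$. Choose an equivariant injection $\iota:\im A_l\to Q_{i(l)}$ and an equivariant left inverse $\pi:Q_{i(l)}\to\im A_l\subset V$. Then $\phi_q=\iota A_l$ and $w_k=\pi^\top$ are equivariant, and $w_k^\top\phi_q=A_l$. Factor $R_l/[K_l:S]=w_ow_v$ in the same way. Setting the weights of the unused orbits to zero puts $F$ in the form of Eq.~\eqref{eq:orbit}. \qed

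\section{Proof of Proposition~\ref{prop:nec}}

We use repeatedly that a nonzero analytic function on $\Theta$ is nonzero on an open dense set.

\textit{Step 1: one action for all parameters.}
Merge heads whose score maps agree identically in $\theta$ by adding their maps $R_y$, and discard a merged head if this sum vanishes identically. We obtain
\[
F_\theta=c(\theta)+\sum_{y\in Y}\Phi\bigl(A_y(\theta),R_y(\theta)\bigr),
\]
where the elements of $Y$ are disjoint nonempty sets of heads. On an open dense set $\Theta_0$, the $A_y(\theta)$ are pairwise distinct and the $R_y(\theta)$ are nonzero. For each $\theta\in\Theta_0$, Eq.~\eqref{eq:table} gives an action of $G$ on $Y$ with
\begin{equation}\label{eq:action}
A_{gy}(\theta)=g\cdot A_y(\theta)\qquad\text{for all $g$ and $y$}.
\end{equation}
There are finitely many actions of $G$ on $Y$, and each satisfies Eq.~\eqref{eq:action} on a closed subset of $\Theta$. These subsets cover $\Theta_0$, so one of them has an interior point. For that action, Eq.~\eqref{eq:action} holds on all of $\Theta$ by analyticity.

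\textit{Step 2: the pairs.}
Choose orbit representatives $y_i\in Y$ with stabilizers $S_i$, and write $A_i=A_{y_i}$. The map $A_i(\theta)$ is $S_i$-equivariant. If $P_\sigma$ is the projection of $V$ onto the isotypic component of $\sigma\in\widehat{S_i}$, then the $\sigma$-component of $\im A_i(\theta)$ has dimension $\rank P_\sigma A_i(\theta)$. Each of these finitely many ranks is maximal on an open dense set, so they are all maximal at some $\theta^*$. Put $Q_i=\im A_i(\theta^*)$.

Every $y$ in the orbit of $y_i$ has $\rank A_y(\theta^*)=\dim Q_i$, and so contains a head of at least this dimension. This proves Eq.~\eqref{eq:budget}.

\textit{Step 3: a target for each test.}
Let $(K,U)$ be a test. The representation $U$ is a quotient, and hence a summand, of $\R[K]^{\oplus\dim U}$. Inducing to $G$ embeds $\Ind_K^GU$ in $\R[G]^{\oplus\dim U}$, and thus in $V$. We may therefore regard $U$ as a subspace of $V$ whose translates $gU$, for $g\in G/K$, form a direct sum. The orthogonal projection $\Pi$ onto $U$ then has stabilizer exactly $K$. With $s=\fl{h/[G:K]}$, define
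\[
F=\sum_{l=1}^s\sum_{g\in G/K}g\cdot\Phi(l\Pi,\Pi).
\]
This map lies in $\cE(h,d)$, after adding zero heads if necessary, and $R_F(l\Pi)=\Pi\neq0$ for $l=1,\dots,s$.

\textit{Step 4: counting.}
Take $\theta_k$ with $F_{\theta_k}\to F$ uniformly on $B$, and pass to the subsequence of Lemma~\ref{lem:limit}. For each $l$, some $A_y(\theta_k)$ converges to $l\Pi$. By Eq.~\eqref{eq:action}, there are $i=i(l)$ and $g\in G$ with $A_i(\theta_k)\to l\,(g\cdot\Pi)$. This limit has Frobenius norm $l\|\Pi\|$, so the indices $i(1),\dots,i(s)$ are distinct.

The limit is fixed by $S_i$, so $S_i\le gKg^{-1}$. By lower semicontinuity of rank, $\rank P_\sigma(g\cdot\Pi)\le\rank P_\sigma A_i(\theta^*)$ for every $\sigma\in\widehat{S_i}$. Hence $gU$ embeds in $Q_i$, and each of these $s$ pairs serves the test. \qed

\section{Proof of Theorem~\ref{thm:heads}}\label{app:heads}

Proposition~\ref{prop:suff} gives a covering model with $N_G(h)$ heads. If $V$ contains the regular representation, then each $K\le G$ with its trivial representation is a test. The subgroups provided by Proposition~\ref{prop:nec} thus form an $h$-admissible list, and $N\ge N_G(h)$.

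It remains to evaluate $N_G(h)$. Note that a list $S_1,\dots,S_h$ is admissible if $S_j$ is subconjugate to every subgroup whose index divides $j$.

\textit{Step 1: abelian groups.}
A subgroup whose index divides $j$ contains $G^j$, so the list $(G^j)_{j\le h}$ is admissible. Now let $(S_i)$ be any admissible list. The index $[G:S_i]$ is the number of complex characters $\chi$ of $G$ that are trivial on $S_i$. The kernel of $\chi$ has index $\operatorname{ord}\chi$. Therefore
\[
\sum_i[G:S_i]\ge\sum_\chi\fl{h/\operatorname{ord}\chi}=\sum_{j=1}^h\#\{\chi:\chi^j=1\}=\sum_{j=1}^h[G:G^j].
\]
For $C_n$, the subgroup $G^j=\langle r^j\rangle$ has index $\gcd(j,n)$.

\textit{Step 2: the upper bound for $D_n$.}
For $S\le D_n$, put $\nu(S)=[C_n:S\cap C_n]$, so that $S\cap C_n=\langle r^{\nu(S)}\rangle$. This number is invariant under conjugation. The index of $S$ is $2\nu(S)$ if $S\le C_n$, and $\nu(S)$ otherwise. In particular, $S_j$ in Eq.~\eqref{eq:list} has index $\gcd(j,2)\gcd(j,n)$.

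Suppose that $[G:K]$ divides $j$. Then $\nu(K)\mid j$, so $\langle r^j\rangle\le K$, which settles even $j$. If $j$ is odd, then $K$ contains a reflection $tr^s$ and $\nu(K)$ is odd. Adding $\nu(K)$ to $s$ if necessary, we may take $s=2u$. Then $r^{-u}S_jr^u=\langle r^j,tr^s\rangle\le K$. So the list is admissible.

\textit{Step 3: the lower bound for $D_n$.}
Let $(S_i)$ be admissible. For $m\mid n$, let $a_m$ be the number of $i$ with $m\mid\nu(S_i)$, and let $b_m$ be the number of these with $S_i\le C_n$. From $\nu=\sum_{m\mid\nu}\varphi(m)$ we get
\[
\sum_i[G:S_i]=\sum_{m\mid n}\varphi(m)(a_m+b_m).
\]
We claim that $a_m+b_m\ge\fl{h/m}+\fl{h/\lcm(2,m)}$.

For odd $m$, admissibility for $\langle r^m,t\rangle$ gives $a_m\ge\fl{h/m}$, and admissibility for $\langle r^m\rangle$ gives $b_m\ge\fl{h/(2m)}$.

For even $m$, consider $\langle r^m,t\rangle$ and $\langle r^m,tr\rangle$, both of index $m$. Their reflections $tr^s$ have even and odd $s$ respectively. Since $n$ is even, conjugation preserves the parity of $s$. A subgroup containing a reflection is therefore subconjugate to at most one of the two. Hence $(a_m-b_m)+2b_m\ge2\fl{h/m}$, as claimed.

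Summing over $m$ gives
\[
\sum_i[G:S_i]\ge\sum_{j\le h}\gcd(j,n)+\sum_{\substack{j\le h\\ j\text{ even}}}\gcd(j,n)=\sum_{j=1}^h\gcd(j,2)\gcd(j,n),
\]
which matches Step 2. \qed

\section{Proof of Theorem~\ref{thm:width}}

The upper bounds below are exact covers, and the lower bounds assume only approximate covering. Every pair $(K,U)$ with $\dim U=d$ is a test. In Steps 2 and 3, $(S_i,Q_i)$ denotes the list from Proposition~\ref{prop:nec}.

\textit{Step 1: upper bounds.}
Let $\nu\mid n$, and use the head spaces of Eq.~\eqref{eq:Q}. By Eq.~\eqref{eq:irreps}, an orbit with stabilizer $S$ has width
\begin{equation}\label{eq:costs}
d\,[G:S]\,|\widehat S|=\begin{cases}
\frac d2\bigl(n+\gcd(2\nu,n)\bigr)&G=C_n,\ S=\langle r^\nu\rangle,\\[2pt]
d\bigl(n+\gcd(2\nu,n)\bigr)&G=D_n,\ S=\langle r^\nu\rangle,\\[2pt]
\frac d2\bigl(n+3\gcd(2\nu,n)\bigr)&G=D_n,\ S=\langle r^\nu,t\rangle.
\end{cases}
\end{equation}
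For the list in Eq.~\eqref{eq:list}, we have $\nu=\gcd(j,n)$ and $\gcd(2\nu,n)=\gamma_j$. Summing over $j$ gives the value in (i) and the upper bound in (ii). If $n$ is a power of two, then $\gamma_j=\gamma_1$ for odd $j$, so the latter equals $W_0$.

\textit{Step 2: the lower bound for $C_n$.}
For a complex character $\chi$ of $G$, let $m_\chi(i)$ be the multiplicity of $\chi|_{S_i}$ in $Q_i\otimes\mathbb{C}$. Frobenius reciprocity gives $[G:S_i]\dim Q_i=\sum_\chi m_\chi(i)$.

We use two tests for each $\chi$. The first is $G$ with the $d$-dimensional multiple of the real irrep whose complexification contains $\chi$. It shows that $m_\chi(i)\ge d/2$ for at least $h$ indices $i$. The second is $K=\ker\chi^2$ with $d$ copies of $\chi|_K$, which is real. It shows that $m_\chi(i)\ge d$ for at least $\fl{h/\operatorname{ord}\chi^2}$ indices. The width is therefore at least
\[
\frac d2\sum_\chi\bigl(h+\fl{h/\operatorname{ord}\chi^2}\bigr)=\frac d2\sum_{j=1}^h\bigl(n+\#\{\chi:\chi^{2j}=1\}\bigr)=\frac d2\sum_{j=1}^h(n+\gamma_j).
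\]

\textit{Step 3: the lower bound for $D_n$.}
For $\rho\in\widehat G$, put $m_\rho(i)=\dim\Hom_{S_i}(\rho,Q_i)$. All irreps are of real type, so $[G:S_i]\dim Q_i=\sum_\rho m_\rho(i)\dim\rho$. For each of the $2\gamma_1$ one-dimensional irreps, the test $(G,\rho^{\oplus d})$ gives $\sum_im_\rho(i)\ge hd$.

Let $E=\rmE_k$ be one of the $(n-\gamma_1)/2$ two-dimensional irreps, and let $o_E\ge2$ be the order of $2k$ in $\mathbb{Z}/n\mathbb{Z}$. Describe the lines in $E$ by their angles modulo $\pi$. The rotations in $G$ add the multiples of $\pi/o_E$ to an angle, and $t$ negates it. So the lines $\ell_1$ and $\ell_2$ at angles $0$ and $\pi/(2o_E)$ lie in different orbits, and their stabilizers $K_1$ and $K_2$ have index $o_E$. Consider the four tests
\[
(G,E^{\oplus d/2}),\qquad(C_n,E^{\oplus d/2}),\qquad(K_1,\ell_1^{\oplus d}),\qquad(K_2,\ell_2^{\oplus d}).
\]
A pair $(S,Q)$ serves one of the last two precisely when $S$ preserves a line $\ell$ in the corresponding orbit and $\ell^{\oplus d}$ embeds in $Q$. We claim that a pair serving $s\ge1$ of the four tests has $m:=\dim\Hom_S(E,Q)\ge sd/2$. There are three cases.
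\begin{enumerate}
\item[(a)] $S$ acts on $E$ by scalars. Then $E\cong\sigma^{\oplus2}$ for a one-dimensional $S$-representation $\sigma$. Serving any of the tests puts $\sigma^{\oplus d}$ in $Q$, so $m\ge2d$.
\item[(b)] $S$ acts reducibly but not by scalars. Then it preserves exactly two lines, which are not isomorphic. It contains a reflection, so it does not serve the second test. Serving any other test gives $m\ge d$. If $s=3$, the last two tests are served through different lines, so $m\ge2d$.
\item[(c)] $S$ acts irreducibly. Then only the first two tests can be served, and $m\ge\frac d2\dim\End_S(E)$. If $s=2$, then $S\le C_n$, so $\End_S(E)\cong\mathbb{C}$ and $m\ge d$.
\end{enumerate}
Summing the claim over $i$ gives $\sum_im_E(i)\ge\frac d2\bigl(h+\fl{h/2}+2\fl{h/o_E}\bigr)$.

For any $j\geq1$, there are $\gamma_j-\gamma_1$ residues $k$ with $2jk=0$ and $2k\ne0$. Each two-dimensional irrep corresponds to two residues, so
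\begin{equation}\label{eq:count}
2\,\#\{E:o_E\mid j\}=\gamma_j-\gamma_1,\qquad 2\sum_E\fl{h/o_E}=\sum_{j=1}^h(\gamma_j-\gamma_1).
\end{equation}
Hence the width is at least
\[
2\gamma_1hd+d\,\frac{n-\gamma_1}{2}\bigl(h+\fl{h/2}\bigr)+d\sum_{j=1}^h(\gamma_j-\gamma_1)=W_0.
\]

\textit{Step 4: attaining $W_0$.}
Suppose that $n/\gamma_1$ is $1$ or a prime power. For $j\le h/2$, let $\nu_j$ be the least common multiple of the divisors of $n$ that are at most $h/j$, and put $S_j=\langle r^{\nu_j}\rangle$. For $h/2<j\le h$, put $S_j=G$.

This list is admissible. The condition for $K=G$ is clear. If $K\ne G$ and $j\le h/[G:K]$, then $j\le h/2$ and $\nu(K)\le[G:K]\le h/j$, in the notation of Appendix~\ref{app:heads}. So $\nu(K)\mid\nu_j$ and $S_j\le K$.

Each $o_E$ divides $n/\gamma_1$ and is thus a prime power. It therefore divides $\nu_j$ exactly when $j\le h/o_E$. Since $o_E\ge2$, Eq.~\eqref{eq:count} gives
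\[
\sum_{j\le h/2}\bigl(\gcd(2\nu_j,n)-\gamma_1\bigr)=2\sum_E\fl{h/o_E}=\sum_{j=1}^h(\gamma_j-\gamma_1).
\]
By Eq.~\eqref{eq:costs}, the width of this model is
\[
d\Bigl(\fl{h/2}(n+\gamma_1)+\lceil h/2\rceil\frac{n+3\gamma_1}{2}+\sum_{j=1}^h(\gamma_j-\gamma_1)\Bigr)=W_0,
\]
and it covers $\cE(h,d)$ by Proposition~\ref{prop:suff}. \qed

\section{Proof of Theorem~\ref{thm:narrow}}

Let $a=\fl{d/8}\ge1$. For $k\in\mathbb{Z}/n\mathbb{Z}$, define the $d$-dimensional representation
\[
U_{k,\rho}=\rmE_k^{\oplus2a}\oplus\rmE_{k+1}^{\oplus a}\oplus\rho^{\oplus(d-6a)},
\]
where $\rho$ ranges over the one-dimensional representations of $G$ that are trivial on $C_n$. There is one such $\rho$ for $C_n$ and there are two for $D_n$, so we obtain $|G|$ tests $(G,U_{k,\rho})$. We will show that a pair $(S,Q)$ with $\dim Q<d+2a$ serves at most $[G:S]$ of them. Each test is served at least $h$ times in the list of Proposition~\ref{prop:nec}, so this gives $|G|h\le\sum_i[G:S_i]\le N$.

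Suppose that $Q$ contains both $U_{k,\rho}$ and $U_{k',\rho'}$, and let $m=|S\cap C_n|$.

\textit{Step 1: rotations.}
Write $[k]$ for the class of $k$ modulo $m$ and up to sign. The restriction of $\rmE_k$ to $S\cap C_n$ is isotypic. It depends only on $[k]$, and different classes give different irreps. If the multisets $\{[k],[k],[k+1]\}$ and $\{[k'],[k'],[k'+1]\}$ differed, then some isotypic component of $U_{k',\rho'}$ would exceed that of $U_{k,\rho}$ by at least $2a$ dimensions. This would force $\dim Q\ge d+2a$.

So the multisets agree, which gives $[k]=[k']$ and $[k+1]=[k'+1]$. If $k'\not\equiv k\pmod m$, then $k'\equiv-k$ and $k'+1\equiv-k-1$. It follows that $m\mid2$, and then $k'\equiv-k\equiv k$, a contradiction. Thus the tests served by $(S,Q)$ involve at most $n/m$ values of $k$. If $S\le C_n$, their number is at most $[G:C_n]\,n/m=[G:S]$.

\textit{Step 2: reflections.}
Suppose that $S$ contains a reflection. It has eigenvalues $1$ and $-1$ on every $\rmE_k$. If $\rho\ne\rho'$, then its $1$-eigenspace has dimension $d-3a$ in one of the two tests, and its $(-1)$-eigenspace has dimension $d-3a$ in the other. This would force $\dim Q\ge2d-6a\ge d+2a$. Hence $\rho=\rho'$, and the pair serves at most $n/m=[G:S]$ tests. \qed

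\end{document}
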